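# The typical revealed preference consistent dataset comes from a maximum entropy consumer

Claude

*Autonomous unpublished manuscript*

#### Abstract

This paper determines what a dataset drawn uniformly from all GARP consistent datasets looks like when there are many random budgets. Except with exponentially small probability, it is close to the demand of a consumer who maximizes the entropy of her consumption bundle or, equivalently, the expected log-determinant of her Slutsky matrix. We prove a full large deviation principle for any number of goods and determine the Selten area of GARP up to a subexponential factor, in terms of one universal constant. For a broad class of budget distributions the limit consumer is unique. For two goods and uniform intercepts we find her demand in closed form.

**Keywords:** Revealed preference, Bronars power, large deviations, maximum entropy. **JEL codes:** C63, D11

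## 1 Motivation

A finite set of choices from linear budgets is compatible with utility maximization exactly when it satisfies the Generalized Axiom of Revealed Preference, or GARP (Afriat, 1967; Varian, 1982). The usual benchmark for irrational behaviour is the consumer of Becker (1962), who chooses uniformly from each budget plane. Conditioning her choices on GARP gives a benchmark for rational behaviour that involves no functional form. Demuynck (2020) constructs a Markov chain that converges to this conditional distribution.

This paper asks what kind of consumer that distribution describes. One might expect it to spread its mass over all preferences. We show that it does the opposite. As the number of observations grows, it concentrates on the consumers whose bundle, on a randomly drawn budget, has maximal entropy. With $k+1$ goods and $T$ observations, the probability of resembling any other consumer decays exponentially in $T$, at $(k+1)/(k+2)$ times her entropy deficit.

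The result bears on each of the three uses that Demuynck proposes for his sampler. The first is to measure the fraction of datasets that pass GARP. This is the Selten area, or one minus the Bronars power (Bronars, 1987; Selten, 1991; Beatty and Crawford, 2011). We find how its exponential term depends on the distribution of the budgets.

The second is to evaluate stronger restrictions conditional on GARP. We find the rate at which a random rational dataset ceases to resemble any given closed class of consumers.

The third is to simulate rational consumers in Monte Carlo studies. If small budgets are at least as frequent as large ones, we show that a large simulation produces essentially one consumer, whose preferences are determined by the experimental design.

The proof divides the space of budgets into thin boxes that follow the indifference surfaces. After rescaling, nearly every box poses the same volume problem, and the scaling factor is a power of the Slutsky determinant. The main obstacle is that limits of rational datasets need not be smooth. We overcome it by observing that the weak axiom is a Lipschitz condition in the Heisenberg group, where a theorem of Vittone (2022) gives differentiability almost everywhere.

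The closest paper is Demuynck (2020). Heufer (2013) and Aguiar and Kashaev (2026) generate rational data sequentially. Crawford and Tian (2026) show that the area tends to one when the number of goods grows and $T$ is fixed. We know of no earlier limit theorem for the uniform distribution on rational datasets. In probability, the nearest analogues are the limit shapes of a single random convex curve in the plane (Bárány, 1999; Bates and Sen, 2026). Deriving a variational principle from a local counting problem is a familiar strategy (Cohn, Kenyon and Propp, 2001), and parabolic boxes appear in Calder and Smart (2020).

Section 2 introduces the model. Section 3 states the limit theorems, Section 4 treats uniqueness and Section 5 works out two examples. The general results are proved in the Appendix.

## 2 Setting

There are $k+1\ge2$ goods, numbered $0,\dots,k$. Prices $p\in\mathbb R^{k+1}_{++}$ are normalized so that income is one. We describe a budget by its intercepts $a=(1/p_0,\dots,1/p_k)$ and write $B(a)=\{q\ge0:p\cdot q\le1\}$.

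Given budgets $a_1,\dots,a_T$, a dataset consists of bundles $q_t\ge 0$ with $p_t\cdot q_t=1$. Write $t\,R\,v$ if $p_t\cdot q_v\le1$. GARP requires that no cycle of $R$ involves a strict inequality. Let $\Omega_{\rm GARP}$ be the set of datasets that satisfy it. Under the measure $\mu$, the $T$ vectors of budget shares are independent and uniform on the simplex. Our object is
$$\nu=\mu(\,\cdot\mid\Omega_{\rm GARP}).$$

**Designs** The budgets are independent copies of a random vector $A$ with density $g$. We assume that $g$ vanishes outside $(0,1]^{k+1}$, and that this cube splits into finitely many polytopes on each of which $g$ is Lipschitz. The bound of one is a choice of units. The assumption covers uniformly drawn intercepts, as well as the uniformly drawn prices in Demuynck (2020).

The budgets are drawn first, and $\mu$ and $\nu$ are defined given the draw. A statement holds *with high probability* if its probability over this draw tends to one as $T\to\infty$.

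**Consumers** A *consumer* is a positive function $e(p,u)$ on $\mathbb R^{k+1}_{++}\times(0,\infty)$ that is concave and linearly homogeneous in $p$ and nondecreasing in $u$. Utility is labelled so that the average of $e(\cdot,u)$ over $(0,1)^{k+1}$ equals $u$. The expenditure function of any continuous, strictly increasing utility function has this form after relabelling.

Let $\mathcal E$ be the set of consumers, with locally uniform convergence. Consumer $e$ *demands* $q$ at $a$ if, for some $u$,
$$p\cdot q=e(p,u)=1\quad\text{and}\quad p'\cdot q\ge e(p',u)\ \text{ for all }p'.$$
She *rationalizes* a dataset if she demands $q_t$ at $a_t$ for every $t$.

Write $q_e(a)$ for her demand and $L_e$ for the law of $(A,q_e(A))$. Let $h$ denote differential entropy, which is $-\int f\log f$ for a law with density $f$ and $-\infty$ for a law without one. Define
$$H(e)=h\big(q_e(A)\big).$$

**Lemma 1.** *The space $\mathcal E$ is compact, and every dataset in $\Omega_{\rm GARP}$ is rationalized by some $e\in\mathcal E$. Demand is unique at almost every budget, and $e\mapsto L_e$ is weakly continuous. The function $H$ is upper semicontinuous and attains a finite maximum $H^\ast$.*

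## 3 The limit theorems

We summarize a dataset by its empirical distribution $L_T=\frac1T\sum_t\delta_{(a_t,q_t)}$. For a probability measure $L$ on $[0,1]^{2k+2}$, put
$$I(L)=\begin{cases}\dfrac{k+1}{k+2}\,\big(H^\ast-H(e)\big)&\text{if }L=L_e\text{ for some }e\in\mathcal E,\\[4pt] \infty&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let $F$ be a weakly closed and $G$ a weakly open set of probability measures. If $x<\inf_FI$, then with high probability*
$$\nu(L_T\in F)\le\exp(-xT).$$
*If $x>\inf_GI$, then with high probability*
$$\nu(L_T\in G)\ge\exp(-xT).$$

By Lemma 1, $\inf_FI>0$ whenever $F$ contains no $L_e$ with $H(e)=H^\ast$. So all but an exponentially small fraction of the rational datasets are close to a maximum entropy consumer.

**Theorem 2.** *There is a finite constant $c_k$, depending only on $k$, such that for every design*
$$\frac1T\log\mu(\Omega_{\rm GARP})+\frac{k}{k+2}\log T\ \longrightarrow\ c_k+\frac{(k+1)H^\ast-h(A)-k\sum_{i=0}^k\mathbb E\log A_i}{k+2}$$
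*in probability.*

The $\log T$ term is the same for all designs. It is the limit on the right that tells which design is more demanding. We characterize $c_k$ by a local volume problem but do not evaluate it. It cancels in Theorem 1 and in any comparison of two designs.

**The Slutsky matrix** To see where entropy comes from, take good 0 as numeraire. A budget becomes $\omega=(\pi,m)$, with income $m=a_0$ and relative prices $\pi_i=a_0/a_i$ for $i\ge1$. Its density is
$$\rho(\omega)=g(a)\,a_0^{-k}\prod_{i\ge1}a_i^2.$$
Lemma 5 shows that every consumer has, almost everywhere, a Slutsky matrix $-S$ for the goods $1,\dots,k$, with $S$ symmetric and positive semidefinite.

**Lemma 2.** *For every consumer, $H(e)=\mathbb E\log\det S-\mathbb E\log\rho$, where both sides may equal $-\infty$.*

Informally, an observation can be moved until it conflicts with a neighbour. Stronger substitution effects put neighbouring bundles further apart, and the room available turns out to be proportional to $(T\rho)^{-k/(k+2)}(\det S)^{(k+1)/(k+2)}$. The product over all observations is largest for the consumers who maximize $H$.

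## 4 Uniqueness of the limit consumer

Call a design *radially nonincreasing* if $g(\lambda a)\ge g(a)$ for all $a$ and all $\lambda\in(0,1)$. Independent intercepts with nonincreasing densities are an example.

Consider the following problem, which makes no reference to rationality:
$$\text{maximize }h(Q)\text{ over all joint laws of }(A,Q)\text{ with }A\sim g\text{ and }Q\in B(A).\tag{1}$$
Here the chooser may randomize and may leave income unspent.

**Theorem 3.** *Let the design be radially nonincreasing. Then (1) has a unique solution, and it has the form $Q=q_{e^\ast}(A)$ for a consumer $e^\ast$. If $f$ is the density of $Q$, then almost surely $f\ge f(Q)$ almost everywhere on $B(A)$. For every $\varepsilon>0$ there is an $x>0$ such that, with high probability,*
$$\nu\Big(\frac1T\sum_{t\le T}|q_t-q_{e^\ast}(a_t)|>\varepsilon\Big)\le\exp(-xT).$$

The limit consumer therefore has utility function $-f$. From each budget she picks the bundle at which the density of her own consumption is lowest.

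## 5 Illustration

**Uniform intercepts** Take two goods and let $A$ be uniform on the unit square. Put $x=\log\pi$. For $w>0$, let $\bar x=w^{-1}\arctan(1/(2w))$ and define the expenditure curve
$$m_w(\pi)=\exp\Big(\frac{x-\bar x}{2}\Big)\frac{\cos(wx)}{\cos(w\bar x)}\quad\text{for }|x|\le\bar x,$$
with $m_w(\pi)=\min\{1,\pi\}$ for other $x$. We claim that the limit consumer spends on good 1 the share
$$s_1=\tfrac12-w\tan(w\log\pi),\qquad\text{where }w\text{ solves }m_w(\pi)=m.$$

The curves are continuously differentiable. For $|x|<\bar x$ they satisfy
$$-\pi^2m_w''=(w^2+\tfrac14)\,m_w,\qquad \partial_w\log m_w=\bar x\tan(w\bar x)-x\tan(wx)>0.$$
Hence they are concave and nested. They sweep out the support of the design, and they define a consumer with the stated share. Her indifference curves join $(1,0)$ to $(0,1)$ and fill the triangle $q_0+q_1<1$.

By the proof of Lemma 2, her bundle $Q$ has density $f=\rho/S=1/(w^2+\frac14)$. This is a decreasing function of utility, so $Q$ minimizes $f$ on $B(A)$. For any $Q'$ that is feasible in (1), Gibbs' inequality gives
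$$h(Q')\le-\mathbb E\log f(Q')\le-\mathbb E\log f(Q)=h(Q).$$
The claim follows from Theorem 3.

Becker's unconditioned consumer spends half her income on each good on average. Conditioning on GARP produces preferences that are not even homothetic. At $\pi=1.5$ and incomes $0.30$, $0.77$ and $0.998$, the share of the dearer good is about $0.47$, $0.40$ and $0.07$.

**Two clusters** Uniqueness can fail for other designs. We thicken the two budgets with prices $(1,1.5)$ and $(1.5,1)$ used by Demuynck (2020). Let $A$ be uniform on the union of
$$E=\{a:1-\varepsilon\le a_0\le1,\ \tfrac32\le a_0/a_1\le\tfrac32+\varepsilon^2\}$$
and its mirror image. Let $v$ be the area swept out by the budget lines of $E$, and let $\varepsilon\to0$.

A unique maximizing demand would be symmetric in the two goods. Comparing a budget with its mirror image then forces $q_0\ge q_1$ on $E$. This confines demand to $60\%$ of each strip, so $H\le\log(1.2v)+o(1)$.

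Instead, let the share of the dearer good fall linearly in its relative price, from 1 to 0 on $E$ and from $0.59$ to 0 on the mirror image. Each part is a homothetic rational demand, and the bundles of the second part are unaffordable on $E$. So GARP holds, and by compactness some $e\in\mathcal E$ has this demand. Its bundles are asymptotically uniform on two regions of areas $v$ and $0.59v$. Thus $H=\log(2\sqrt{0.59}\,v)+o(1)$, which is larger.

## A Proof of Lemma 1

Throughout the Appendix, $\gamma=k/(k+2)$ and $C$ denotes constants that may change from line to line.

A positive, concave, linearly homogeneous function is nondecreasing. Hence
$$\min_i\,(p_i'/p_i)\le e(p',u)/e(p,u)\le\max_i\,(p'_i/p_i).$$
So on compact sets, the functions $e(\cdot,u)/u$ are uniformly Lipschitz, bounded, and bounded away from zero. For $u<u'$, the difference $e(\cdot,u')-e(\cdot,u)$ is nonnegative, locally Lipschitz and has average $u'-u$. It is therefore locally small when $u'-u$ is small. The Arzelà–Ascoli theorem gives compactness. By definition, the relation "$e$ demands $q$ at $a$" is closed in $(e,q,a)$.

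Any nonempty, pointwise totally ordered family of positive, concave, linearly homogeneous functions extends to a consumer. Take its closure, label its members by their averages, fill gaps by linear interpolation and extend the ends by scaling.

Under GARP we can number the observations so that $p_t\cdot q_v\ge1$ whenever $v\ge t$. The functions $p\mapsto\min_{v\ge t}p\cdot q_v$ form such a family, and its extension rationalizes the data.

Demand is almost everywhere unique by Lemma 5, whose proof does not use the rest of this section. Closedness then shows that $q_e$ is almost everywhere continuous and that $e\mapsto L_e$ is continuous. It also gives, for almost every sequence of budgets and along any subsequence:
$$\text{if }e_T\to e\text{ and }e_T\text{ rationalizes the }T\text{-th dataset, then }L_T\to L_e.\tag{2}$$
Indeed, any limit of $L_T$ has first marginal $g$ and is carried by the graph of the demand of $e$.

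Entropy is weakly upper semicontinuous and at most zero on the unit cube. The Cobb–Douglas demand $A/(k+1)$ has finite entropy. Hence $H$ attains a finite maximum. ∎

## B The geometry of the weak axiom

On the budget $\omega=(\pi,m)$, write a bundle as $(m-\pi\cdot z,z)$ and call $z\in\mathbb R^k$ its *slope*. Its *plane* is its cost as a function of prices, $\pi'\mapsto m+z\cdot(\pi'-\pi)$. Thus $v\,R\,t$ holds exactly when $\omega_v$ lies on or above the plane of $t$.

The *leaves* of a consumer are the nested concave functions $e_u(\pi)=e((1,\pi),u)$. She demands $z$ at $\omega$ exactly when $z$ is a supergradient at $\pi$ of a leaf through $\omega$.

For points $\xi=(\pi,m,z)$ and $\xi'$ of $\mathbb R^{2k+1}$, write $\Delta\pi=\pi'-\pi$ and $\Delta z=z'-z$, and put
$$\alpha=m'-m-z\cdot\Delta\pi,\qquad\tau=\alpha-\tfrac12\Delta z\cdot\Delta\pi,\qquad d(\xi,\xi')=\max\{|\Delta\pi|,|\Delta z|,|\tau|^{1/2}\}.$$
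The function $\tau$ is antisymmetric and satisfies
$$\tau(\xi,\xi'')=\tau(\xi,\xi')+\tau(\xi',\xi'')+\tfrac12\big[\Delta z\cdot(\pi''-\pi')-(z''-z')\cdot\Delta\pi\big].\tag{3}$$
So $d$ is a metric, and its balls of radius $r$ have volume proportional to $r^{2k+2}$.

Two observations are strictly revealed preferred to each other exactly when both numbers $\frac12\Delta z\cdot\Delta\pi\pm\tau$ are positive. Call a set $Y\subset\mathbb R^{2k+1}$ *consistent* if all its pairs satisfy
$$\Delta z\cdot\Delta\pi\le2|\tau|.\tag{4}$$
GARP datasets are consistent. So is the graph of a consumer's demand, because her leaves are nested.

**Lemma 3.** *Let $Y$ be a consistent subset of a fixed bounded set, and let $r\le2$. The $r$-neighbourhood of $Y$ for $d$ has volume at most $Cr^k$. Consequently, $r$-separated subsets of $Y$ have at most $Cr^{-(k+2)}$ points.*

*Proof.* We adapt the parametrization of Minty (1962). For $w\in\mathbb R^k$, let
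$$\xi^w=(\pi+w,\ m+z\cdot w+\tfrac12|w|^2,\ z+w).$$
This is an action of $\mathbb R^k$, and $\tau(\xi,\xi^w)=0$. If $\xi$ and $\xi^w$ are both within $r$ of $Y$, then (3) and (4) give $|w|^2\le C(r|w|+r^2)$, so $|w|\le Cr$. The map $(w,m,z)\mapsto(0,m,z)^w$ preserves volume, and Fubini's theorem gives the bound. The second claim follows by counting disjoint balls. ∎

**Lemma 4.** *With $n$ observations, $\mathbb E\,\mu(\Omega_{\rm GARP})\le C^nn^{-\gamma n}$.*

*Proof.* First let $A$ be uniform on $[\frac12,1]^{k+1}$. A random observation $\xi$ then has a bounded density on a bounded set. Fix maximal $2^{-j}$-separated nets of this set. For a consistent $Y$, let $Y_j$ consist of the points of the $j$-th net within $2^{-j}$ of $Y$. Lemma 3 gives $|Y_j|\le C2^{j(k+2)}$.

Every point of $Y_{j+1}$ is within $2^{1-j}$ of $Y_j$. So, given $Y_j$, the set $Y_{j+1}$ is a subset of a known set of $C|Y_j|$ points. By induction there are at most $\exp(C2^{j(k+2)})$ possible sets $Y_j$. An observation falls within $2^{-j}$ of a given one with probability at most $C2^{-jk}$. Take $2^{j(k+2)}$ of order $n$ and use a union bound.

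In general $g$ is bounded, so it suffices to treat the uniform law on $(0,1]^{k+1}$. Split this cube into products of intervals $(2^{-l-1},2^{-l}]$, with volumes $v_j$. The first case applies in each of them after a change of units. Summing over the numbers $n_j$ of observations in them gives the bound
$$C^n\sum_{(n_j)}\frac{n!}{\prod_jn_j!}\prod_j\frac{v_j^{n_j}}{(n_j!)^{\gamma}}=\frac{C^n}{(n!)^\gamma}\sum_{(n_j)}\Big(\frac{n!}{\prod_jn_j!}\prod_jv_j^{\frac{n_j}{1+\gamma}}\Big)^{1+\gamma}\le\frac{C^n}{(n!)^\gamma}\Big(\sum_jv_j^{\frac1{1+\gamma}}\Big)^{(1+\gamma)n}.$$
The last series converges. ∎

In the coordinates $(z,\pi,m-\frac12z\cdot\pi)$, our space is the Heisenberg group, with $\xi^{-1}\xi'=(\Delta z,\Delta\pi,\tau)$. The elements satisfying (4) form a closed, dilation invariant set that meets the horizontal subgroup $\{(w,w,0)\}$ only at the origin. They therefore avoid a cone around this subgroup. This says that a consistent set is an intrinsic Lipschitz graph of codimension $k$.

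Vittone (2022, Theorems 1.1, 1.3 and 1.5) proves that such a graph extends to an entire one, which has a vertical tangent subgroup almost everywhere. In our notation this gives the following.

> *Let $Y$ be consistent. For all $\xi\in Y$ outside a set of zero $(k+2)$-dimensional Hausdorff measure for $d$, there is a $k$-dimensional subspace $\mathcal L\subset\mathbb R^{2k}$ such that the distance from $(\Delta\pi,\Delta z)$ to $\mathcal L$ is $o(d(\xi,\xi'))$ as $\xi'\to\xi$ in $Y$.*

**Lemma 5.** *Fix a consumer. At almost every $\omega$ she demands a unique slope $z$, and there is a symmetric positive semidefinite $S$ such that the slopes $z'$ she demands at $\omega'$ satisfy*
$$z'=z-S\Delta\pi+o\big(|\Delta\pi|+|\alpha|^{1/2}\big)\qquad\text{as }\omega'\to\omega.\tag{5}$$

*Proof.* Let $Y$ be the graph of her demand. It suffices to work over a compact set of budgets. A $d$-ball of radius $r$ projects into $\{|\Delta\pi|\le r,\ |\alpha|\le2r^2\}$, a set of budgets of volume $Cr^{k+2}$. So Vittone's exceptional set projects to a null set.

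Next consider the points where $\mathcal L$ does not project onto the whole $\pi$-space. There, the part of $Y$ within distance $r$ projects to volume $o(r^{k+2})$. Fix $\varepsilon>0$ and take the points where this volume is at most $\varepsilon r^{k+2}$ for all $r\le1/j$. By Lemma 3, their projection has outer measure at most $C\varepsilon$. Letting $j\to\infty$ and then $\varepsilon\to0$ shows that these points also project to a null set.

Over the remaining budgets, $\mathcal L=\{(w,-Sw)\}$ for some matrix $S$. The slopes demanded at $\omega$ form the superdifferential of the lowest leaf through $\omega$, which is convex. It contains no segment, because along a segment we would have $\Delta z=o(|\Delta z|)$. So $z$ is unique, and $z'\to z$ by closedness. Since $d\le C(|\Delta\pi|+|\Delta z|+|\alpha|^{1/2})$, the relation $\Delta z+S\Delta\pi=o(d)$ gives (5).

Along a leaf, $\alpha$ is a Lipschitz function of $\pi'$ with gradient $\Delta z$. Suppose that $\alpha=O(r^2)$ somewhere in a ball $|\Delta\pi|\le Cr$. On this ball, (5) gives
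$$\sup|\alpha|\le O(r^2)+O(r)\sup|\alpha|^{1/2}.$$
Hence $\alpha=O(r^2)$ and $z'=z-S\Delta\pi+o(r)$ on the whole ball. Applied to a leaf through $\omega$, this shows that $w\mapsto Sw$ is a locally uniform limit of gradients of convex functions. So $S$ is symmetric and positive semidefinite. ∎

Call a compact set $K$ of budgets *regular* if $z$ and $S$ are continuous on it and (5) holds uniformly for $\omega\in K$. By the theorems of Lusin and Egorov, regular sets exhaust almost all budgets. Put
$$P_\omega(\pi')=m+z\cdot\Delta\pi-\tfrac12\Delta\pi\cdot S\Delta\pi.$$
The last paragraph of the proof shows the following, uniformly for $\omega\in K$ as $r\to0$.

**(F)** *A leaf that comes within $Cr^2$ of $P_\omega$ somewhere in the ball $|\Delta\pi|\le Cr$ has supergradients $\nabla P_\omega+o(r)$ throughout that ball.*

## C Proof of Lemma 2

Fix a regular $K$. Divide the $\pi$-space into cubes of side $r$. Over each cube $\square$, choose leaves whose heights at its centre are $r^2,2r^2,\dots$. A *tile* is the region over $\square$ between two consecutive ones.

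In each tile that meets $K$, pick a point $\omega\in K$. By (F), the leaves of this tile equal $P_\omega+\beta_u+o(r^2)$ on $\square$, where the constant $\beta_u$ runs through an interval of length $r^2$. So these tiles are disjoint, cover $K$, and have diameter $O(r)$ and volume $(1+o(1))r^{k+2}$. We claim that
$$|q_e(K)|=\int_K\det S\,d\omega.\tag{6}$$

A bundle demanded in a tile has slope $z'$ within $o(r)$ of $\nabla P_\omega(\square)$. Its quantity of good 0 is
$$\max_{\pi'\in\square}\big(e_u(\pi')-\pi'\cdot z'\big)=\max_{\pi'\in\square}\big(P_\omega(\pi')-\pi'\cdot z'\big)+\beta_u+o(r^2).$$
Such bundles fill a volume of at most $(\det S+o(1))r^{k+2}$. Summing over tiles gives "$\le$" in (6).

For the converse we may assume that $S$ is positive definite on $K$. Let $z'\in\nabla P_\omega(\square')$, where $\square'$ is $\square$ shrunk by a factor tending slowly to one. For every leaf of the tile, all global maximizers of $e_u(\pi')-\pi'\cdot z'$ are interior to $\square$. The maximum value is continuous and nondecreasing in $u$, and sweeps an interval of length $(1-o(1))r^2$.

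For a given $z'$, different tiles use ranges of $u$ with disjoint interiors, because the maximizers for a given $u$ lie in only one cube. So the swept intervals have disjoint interiors. All these bundles lie within $O(r)$ of the compact set $q_e(K)$. Letting $r\to0$ gives "$\ge$".

Formula (6) applies to all compact subsets of $K$. Disjoint compact sets therefore have almost disjoint images. Using a countable base of balls, we conclude that $q_e$ is injective on $\{\det S>0\}$ after a null set is removed, and that it maps the measure $\det S\,d\omega$ to Lebesgue measure on its image.

If $\det S=0$ with positive probability, then $q_e(A)$ charges a null set and $H(e)=-\infty$. Otherwise $q_e(A)$ has density $\rho/\det S$ at the bundle demanded at $\omega$. In both cases $\mathbb E(\det S/\rho)\le1$ and $\log\rho$ is integrable, so the positive part of $\log\det S$ is integrable. The formula follows. ∎

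## D Boxes and the constant $c_k$

**The local problem** Let $J$ be a finite set of points $(x_t,y_t)\in[0,1]^k\times[0,1]$, and let $0<\delta<\frac12$. For vectors $\zeta_t\in\mathbb R^k$ with $|\zeta_t|\le\delta$, put
$$\varphi_t(x)=y_t+\min\big\{\zeta_t\cdot(x-x_t)+\tfrac12|x-x_t|^2,\ \delta^2\big\}.$$
This function is $2\delta$-Lipschitz, and $\varphi_t-\frac12|x|^2$ is concave.

Call $(\zeta_t)_{t\in J}$ *admissible* if $J$ has a linear order in which $v\prec t$ implies $y_v\le\varphi_t(x_v)$. Let $W_\delta(J)$ be the volume of the admissible set, with $W_\delta(\emptyset)=1$. For a finite set $X$ and real $n\ge2$, define
$$Z_{n,\delta}(X)=\max_{J\subseteq X}\big\{\log W_\delta(J)-3k\,|X\setminus J|\log n\big\}.$$
Deleting a point cannot decrease $W_\delta$. Hence adding or deleting a point changes $Z_{n,\delta}$ by at most $3k\log n$.

Let $\Pi_n$ be a Poisson process of intensity $n$ on the unit cube, and put
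$$c=\inf_\delta\ \limsup_{n\to\infty}\Big(\frac{\mathbb E Z_{n,\delta}(\Pi_n)}n+\gamma\log n\Big),\qquad c_k=c+\log k!.$$
We show at the end of Appendix E that $c$ is finite.

**Boxes** Fix a consumer, a small $\eta>0$, and a regular set $K$ at whose points $\rho$ is positive and continuous. Let $M$ be a continuous field of positive definite matrices on $K$. For small $\theta>0$, define $b$ on $K$ by
$$\rho\,b^{1+k/2}(\det M)^{-1/2}=\theta.$$

Take the tiles of Appendix C, with $r/\theta^{1/(k+2)}\to\infty$ as $\theta\to0$. Let this ratio grow so slowly that the errors $o(r)$ and $o(r^2)$ are still $o(\sqrt b)$ and $o(b)$. In a tile with chosen point $\omega\in K$, use coordinates $(x,y,\zeta)$ given by
$$\pi'=\pi+\sqrt b\,M^{-1/2}x,\qquad m'=P_\omega(\pi')+by,\qquad z'=\nabla P_\omega(\pi')+\sqrt b\,M^{1/2}\zeta.$$

In $(x,y)$ the tile is a large prism, up to an error $o(1)$. Fill all but a vanishing fraction of it with disjoint open cubes of side $1+2\eta$, called *boxes*. Translate coordinates so that each box is $(-\eta,1+\eta)^{k+1}$, and call $[0,1]^{k+1}$ its *core*. Let $\omega^j$ be the chosen point of the tile that contains box $j$. Define
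$$\Lambda_M=\tfrac{k+1}{k+2}\log\det M-\gamma\log\rho+\log k!-\sum_{i\ge1}\log a_i.$$

As $\theta\to0$, the following hold uniformly over boxes.

- **(B1)** Leaves that meet a box are $o(1)$-Lipschitz over its base, in the coordinates $(x,y)$.
- **(B2)** In these coordinates, a budget has density $(1+o(1))\theta$ on the box.
- **(B3)** For continuous $\phi$ on $K$, $\theta\sum_j\phi(\omega^j)\to(1+2\eta)^{-k-1}\int_K\phi\rho$.
- **(B4)** Under $\mu$, the density of $\zeta$ on its support is $(1+o(1))\,\theta^\gamma\exp\Lambda_M(\omega^j)$.

The first property is (F), and the next two follow from the volumes of the tiles. For the last, multiply the density $k!/\prod_{i\ge1}a_i$ of $z'$ by the Jacobian $b^{k/2}(\det M)^{1/2}$.

In box coordinates, the plane of observation $t$ is
$$x\mapsto y_t+\zeta_t\cdot(x-x_t)+\tfrac12(x-x_t)\cdot N(x-x_t),\qquad N=M^{-1/2}SM^{-1/2}.\tag{7}$$
Finally, Lemma 2 and the formula for $\rho$ give
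$$\mathbb E\Lambda_S=\log k!+\frac{(k+1)H(e)-h(A)-k\sum_{i=0}^k\mathbb E\log A_i}{k+2}.\tag{8}$$

## E Proof of Theorems 1 and 2

For a set $\Omega$ of datasets, write $\Xi_T(\Omega)=\frac1T\log\mu(\Omega)+\gamma\log T$. For $U\subset\mathcal E$, let $\Omega(U)$ be the set of GARP datasets rationalized by some member of $U$.

**Lemma 6.** *Let $e\in\mathcal E$, and let $c'>c$ and $x>c'+\mathbb E\Lambda_S$ be real. Then $e$ has a neighbourhood $U$ such that $\Xi_T(\Omega(U))\le x$ with high probability.*

*Proof.* Fix $x'$ strictly between $c'+\mathbb E\Lambda_S$ and $x$. Fix a $\delta$ for which the upper limit in the definition of $c$ is below $c'$.

Given $\eta$, choose $K$ of probability at least $1-\eta$, and then $M=S+\varepsilon\,\mathrm{Id}$, such that $\int_K(c'+\Lambda_M)\rho<x'$. Monotone convergence allows this even if $\mathbb E\Lambda_S=-\infty$. Note that $N\preceq\mathrm{Id}$.

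Put $\delta_1=\min\{\delta,\eta\}/2$. By (B1), we can fix a small $\theta$, and then $U$, so that any leaf of any $e'\in U$ that meets a core oscillates by at most $\delta_1^2$ over the base of that box.

Take a dataset rationalized by $e'\in U$ and an observation $t$ in a core. Its plane lies above its leaf. Evaluating (7) at distance $\delta_1$ from $x_t$ in the direction $-\zeta_t$ gives $|\zeta_t|\le\frac32\delta_1\le\delta$. The leaf also lies below $\varphi_t$ over the base. Ordering the observations by their leaves therefore shows that the slopes in each core are admissible.

By (B2), we can thin the budgets independently so that those kept in each core have constant density $(1-\eta)\theta$. Let $X_j$ be the set kept in core $j$, and put $n=(1-\eta)\theta T$. Discard all other observations. By (B3), an observation is discarded with a probability $\beta$ between $\eta$ and $C\eta$.

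Let $T_0$ be the number of discarded observations and $\mu_0$ the measure of the event that they satisfy GARP. Independence and (B4) give
$$\log\mu(\Omega(U))\le\log\mu_0+\sum_j\Big[Z_{n,\delta}(X_j)+|X_j|\big(\gamma\log\theta+\Lambda_M(\omega^j)+\eta\big)\Big].$$

Given which observations are discarded, their budgets are independent with density at most $g/\beta$. Lemma 4 and Markov's inequality give, with high probability,
$$\log\mu_0\le-\gamma T_0\log T+CT\eta\log(1/\eta).$$

We can couple $X_j$ with $\Pi_n$ so that they differ by $O(\sqrt T)$ points in expectation. By the Efron–Stein inequality, $Z_{n,\delta}(X_j)$ has variance $O(T\log^2T)$. So with high probability $Z_{n,\delta}(X_j)\le n(c'-\gamma\log n)$ and $|X_j|=n+O(T^{2/3})$ for all of the finitely many $j$. Substituting,
$$\Xi_T(\Omega(U))\le(1-\eta)\,\theta\sum_j\big(c'+\Lambda_M(\omega^j)\big)+C\eta\log(1/\eta).$$
Here $C$ depends only on the design. By (B3), the right side is below $x$ if $\eta$, and then $\theta$, were chosen small enough. ∎

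**Lemma 7.** *Let $H(e)>-\infty$ and let $G$ be an open set containing $L_e$. Let $c'<c$ and $x<c'+\mathbb E\Lambda_S$ be real. Then $\Xi_T(\Omega_{\rm GARP}\cap\{L_T\in G\})\ge x$ with high probability.*

*Proof.* We make the leaves strongly concave, bend them to fit admissible slopes in the cores, and then insert the remaining observations.

**Step 1: strong concavity.** Let $\Gamma(p)=\prod_ip_i^{1/(k+1)}$, and let $e^\varepsilon$ be $e^{1-\varepsilon}\Gamma^\varepsilon$ with utility relabelled. Then $e^\varepsilon\to e$ as $\varepsilon\to0$. We claim that $\liminf H(e^\varepsilon)\ge H(e)$.

If a leaf of $e^\varepsilon$ passes through the budget $a$, the corresponding leaf $e_u$ passes through
$$a'=a\,\Big(\prod_ia_i\Big)^{\varepsilon/((1-\varepsilon)(k+1))}.$$
By the inequality of arithmetic and geometric means, the former leaf is touched from above at $\pi$ by
$$m\Big[(1-\varepsilon)\frac{e_u(\cdot)}{e_u(\pi)}+\varepsilon\frac{\Gamma(1,\cdot)}{\Gamma(1,\pi)}\Big].\tag{9}$$

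Put $\sigma=m^{-k}\det S\prod_i\pi_i^2$, so that $H(e)=h(A)+\mathbb E\log\sigma(A)$ by Lemma 2. For $\Gamma$, this quantity is a positive constant. So (9) gives, for small $\varepsilon$ and almost every $a$,
$$\sigma^\varepsilon(a)\ge(1-\varepsilon)^k\max\{\sigma(a'),\varepsilon^{k+1}\}.$$

On $\{\min_ia_i\ge\varepsilon\}$, the map $a\mapsto a'$ and its Jacobian determinant are within $O(\varepsilon\log(1/\varepsilon))$ of the identity and of one. The rest of the cube has volume $O(\varepsilon)$. As $g$ is piecewise Lipschitz, the laws of $A'$ and $A$ are within $O(\varepsilon\log(1/\varepsilon))$ in total variation. Truncate $\log\sigma$ at $\pm(k+1)\log(1/\varepsilon)$. Replacing $A'$ by $A$ then changes its expectation by $o(1)$, and dominated convergence proves the claim.

We may therefore replace $e$ by $e^\varepsilon$ for a fixed $\varepsilon$. All budget shares are now at least $\varepsilon/(k+1)$.

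Call a budget *near* $a$ if its intercepts are within a factor two of those of $a$. Put $\ell(a)=(\min_ia_i)^C/C$. For $C$ large, the following hold at all budgets near any $a\in(0,1]^{k+1}$:

- the density satisfies $\rho\le1/\ell(a)$;
- by (9), leaves have Hessian at most $-\ell(a)\,\mathrm{Id}$, in the sense of distributions;
- a demanded slope can be moved by $\ell(a)$ without making a quantity negative.

Enlarging $C$, we also get $|\pi|\,\ell(a)\le1$. Moreover, following a leaf from $a$ over a distance $\ell(a)$ and then moving down by $\ell(a)^2$ changes the intercepts by a factor of at most $3/2$.

Now choose parameters in the following order. Take $\eta$ small, $K$ of probability at least $1-\eta$, and $M=(1-\eta)S$. Take $\delta$ small. Take $n$ large with $\mathbb EZ_{n,\delta}(\Pi_n)>n(c'-\gamma\log n)$. Finally put $\theta=n/T$ and let $T\to\infty$.

Let $X_j$ be the set of budgets in core $j$, and let $J_j$ attain the maximum in $Z_{n,\delta}(X_j)$. All choices below can be made measurably, by taking the first valid order, the lowest leaf and the supergradient of least norm.

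**Step 2: bending the leaves.** Fix admissible slopes on every $J_j$. In one box, put $\psi_t=\min_{v\succeq t}\varphi_v$ for $t\in J_j$. These functions are nested and $2\delta$-Lipschitz. Admissibility gives $\psi_t(x_t)=y_t$. Since $N\succeq\mathrm{Id}$, the plane (7) touches $\psi_t$ from above at $x_t$. In the original coordinates, $\psi_t$ has Hessian at most $M-S=-\eta S$.

Write $\phi_u$ for the leaves in box coordinates. Choose $u_-<u_+$ such that $\phi_{u_-}$ and $\phi_{u_+}$ have averages $-\eta/2$ and $1+\eta/2$ over the base. All $\psi_t$ lie between these two functions. Interpolate linearly between consecutive members of the chain formed by $\phi_{u_-}$, the $\psi_t$ and $\phi_{u_+}$. Let $\hat\psi_u$ be the member of the resulting family with the same average as $\phi_u$. By (B1), $\hat\psi_u-\phi_u$ and its gradient are $O(\delta)$.

Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to one near $[0,1]^k$ and compactly supported in the base. For $u\in[u_-,u_+]$, replace $\phi_u$ by
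$$\chi\hat\psi_u+(1-\chi)\phi_u.$$
This changes leaves only inside the box, so we can do it in all boxes at once. The new leaves are nested and continuous in $u$, and they are 1-Lipschitz in box coordinates.

The derivatives of $\chi$ contribute terms to the Hessian that vanish with $\delta$, for fixed $\eta$ and $K$. The remaining terms are a convex combination of the Hessians bounded above. So the new leaves are concave. Put $\ell_t=\ell(a_t)$ and $\kappa_t=\eta\ell_t/4$. A new leaf through $\omega_t$ has Hessian at most $-2\kappa_t\mathrm{Id}$ on $|\pi-\pi_t|\le\ell_t$.

Each $t\in J_j$ now lies on a new leaf, and its plane lies strictly above this leaf except at $\pi_t$.

**Step 3: inserting the other observations.** For every other observation $t$, take a new leaf $\tilde e$ through $\omega_t$ and a supergradient $z_t^0$ there. Its *shadow* of radius $r\le\ell_t$ is
$$\{(\pi,m):|\pi-\pi_t|<r,\ \tilde e(\pi)-r^2<m\le\tilde e(\pi)\}.$$
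This set has volume $Cr^{k+2}$ and consists of budgets near $a_t$.

Suppose that the shadow of radius $r_t$ contains no other observation. Allow $t$ any slope at distance less than $\kappa_tr_t$ from $z^0_t$. The tangent plane exceeds the leaf by at least $\kappa_t|\Delta\pi|\min\{|\Delta\pi|,r_t\}$. So the plane of $t$ is strictly above the leaf for $|\Delta\pi|\ge r_t$, and strictly above $\tilde e-r_t^2$ elsewhere.

Thus the plane of every observation passes strictly above all other budgets on or below its leaf. For $v\ne t$, the relation $v\,R\,t$ then forces $v$ to have a strictly higher leaf index than $t$. Hence GARP holds.

The radii chosen below tend to zero uniformly. So all bundles are within $o(1)$ of the demand of $e$. With high probability, every dataset constructed in this way has $L_T\in G$.

**Step 4: the radii.** First let $t\in X_j\setminus J_j$. Let $d_t$ be the minimum of $n^{-2}$ and the distances $|x_v-x_t|$ to the other observations in the box. We can take $r_t=d_t\sqrt b/C_K$, with $C_K$ depending only on $K$. For large $n$, the allowed $\zeta_t$ then have volume at least
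$$n^{-3k}\exp(-\lambda_t),\qquad\text{where }\lambda_t=-k\log(n^2d_t)\ge0.$$
By (B2), $\Pr(n^2d_t<s\mid\omega_t)\le Cs/n$ for $s\le1$. So these losses $\lambda_t$ have total expectation at most $CT/n$.

Next let $t$ be outside the cores. Let $d_t$ be its sup-norm distance to the core if it lies in a box, and let $d_t=\eta$ otherwise. Put $\bar r_t=T^{-1/(k+2)}d_t\ell_t$.

In the coordinates of any box, the shadow of radius $\bar r_t$ has horizontal radius and thickness at most $C_Kn^{-1/(k+2)}d_t\le d_t/4$. If it met a core, the Lipschitz bound on the leaves would put $t$ within $3d_t/4$ of that core, which is impossible. Let $r_t\le\bar r_t$ be the largest radius whose shadow contains no other observation.

Condition on which observations lie in the cores, on their budgets and on the admissible slopes. This fixes the new leaves. The other budgets are independent with density $\rho/\beta$ outside the cores, where $\beta\in[\eta,C\eta]$ is the probability of falling there. We restrict to the event that there are at most $2\beta T$ of them, which has high probability. Then
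$$\Pr(r_t<s\bar r_t\mid\omega_t)\le CT(s\bar r_t)^{k+2}/\ell_t\le Cs\qquad\text{for }s\le1.$$
Under $\mu$, the density of a slope is at least one. So the allowed slopes have measure at least $T^{-\gamma}\exp(-\lambda_t)$, where $\lambda_t\ge0$ and
$$\mathbb E(\lambda_t\mid\omega_t)\le C\log\frac1{\eta\,d_t\,\ell_t}.$$

For $s\le\eta$, a budget lies outside the cores with $d_t<s$ with probability at most $Cs$. Also $\Pr(\min_iA_i<s)\le Cs$. Altogether, for $n\ge1/\eta$, the sum of all losses has expectation at most $CT\eta\log(1/\eta)$ on our event. This constant does not depend on $\eta$, $K$, $\delta$ or $n$.

**Step 5: the volume.** Let $\bar\lambda$ be the total loss, averaged over uniformly drawn admissible slopes. Fubini's theorem, Jensen's inequality and (B4) give
$$\Xi_T(\Omega_{\rm GARP}\cap\{L_T\in G\})\ge\frac1T\sum_j\Big[Z_{n,\delta}(X_j)+|X_j|\big(\gamma\log n+\Lambda_M(\omega^j)\big)\Big]-\frac{\bar\lambda}T-o(1).$$

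Since $n$ is fixed, changing one budget changes the sum by a bounded amount. Its variance is therefore $O(T)$. By (B2), $X_j$ converges in total variation to $\Pi_n$, uniformly in $j$. Also $|Z_{n,\delta}(X_j)|\le3k|X_j|\log n$, which has bounded second moment. So by (B3) the first term is, with high probability, at least
$$(1+2\eta)^{-k-1}\int_K(c'+\Lambda_M)\rho-\eta.$$
This tends to $c'+\mathbb E\Lambda_S$ as $\eta\to0$.

By Markov's inequality, $\bar\lambda\le\sqrt\eta\,T$ except with probability $C\sqrt\eta\log(1/\eta)+o(1)$. The event in the lemma does not depend on $\eta$, so its probability tends to one. ∎

**Completion of the proof** If $c=\infty$, Lemma 7 for the Cobb–Douglas consumer contradicts Lemma 4. If $c=-\infty$, Lemma 6 and compactness give $\Xi_T(\Omega_{\rm GARP})\to-\infty$ in probability. But Steps 3 and 4, applied to the Cobb–Douglas consumer with no boxes and $d_t=\eta=1$, give an expected loss of $O(T)$. So $\Xi_T(\Omega_{\rm GARP})$ is bounded below in probability. Hence $c$ is finite.

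Put $\Phi(e)=c+\mathbb E\Lambda_S$. Cover $\mathcal E$ by finitely many neighbourhoods from Lemma 6, and apply Lemma 7 to a maximizer of $H$. This gives $\Xi_T(\Omega_{\rm GARP})\to\max\Phi$ in probability, which is Theorem 2 by (8).

By (8), $\max\Phi-\Phi(e)=I(L_e)$. The lower bound of Theorem 1 now follows from Lemma 7.

For the upper bound, cover the compact set $\{e:L_e\in F\}$ by finitely many open neighbourhoods from Lemma 6. By (2) and the compactness of $\mathcal E$, almost surely for all large $T$, every GARP dataset with $L_T\in F$ is rationalized by a member of one of them. Add the bounds and divide by $\mu(\Omega_{\rm GARP})$. ∎

## F Proof of Theorem 3

The feasible laws of $Q$ in (1) form a convex and weakly compact set. Entropy is upper semicontinuous, and strictly concave where it is finite. So there is a unique optimal law. Let $f$ be its density, and let $(A,Q)$ be any solution of (1).

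**Level sets** The first order condition says that $\mathbb E\log f(Q')\ge\mathbb E\log f(Q)$ for every feasible $Q'$ of finite entropy (Csiszár, 1975). It implies that, almost surely, $f\ge f(Q)$ almost everywhere on $B(A)$.

Indeed, otherwise there are $\beta>0$, an integer $j$, and an event of positive probability on which $f(Q)>\beta$ and $|B(A)\cap\{f<\beta\}|\ge1/j$. On that event, redraw $Q$ uniformly from this intersection. The new law has density at most $f+j$, hence finite entropy, and it violates the condition.

For $\beta>0$, let $V_\beta$ be the union of all budget sets on which $f\ge\beta$ almost everywhere. Such unions are closed downwards, so they are measurable and agree up to a null set with a countable subunion. Hence $f\ge\beta$ almost everywhere on $V_\beta$. Almost surely,
$$f(Q)\ge\beta\ \Rightarrow\ B(A)\subseteq V_\beta\ \Rightarrow\ Q\in V_\beta\ \Rightarrow\ f(Q)\ge\beta.\tag{10}$$

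As in the discrete theory of Fujishige (1980), these sets solve a parametric problem. For every bounded $V$ that is closed downwards,
$$\Psi_\beta(V):=\Pr(B(A)\subseteq V)-\beta|V|\le\int_V(f-\beta)\le\int(f-\beta)^+.\tag{11}$$
By (10), both $V_\beta$ and $V'_\beta=\bigcup_{\beta'>\beta}V_{\beta'}$ attain the bound. For any $V$ that attains it, the first inequality is an equality. Therefore, almost surely,
$$Q\in V\iff B(A)\subseteq V.\tag{12}$$

**Filling the gaps** The assumption on the design gives $\Pr(A\in\lambda E)\ge\lambda^{k+1}\Pr(A\in E)$ for measurable $E$ and $\lambda\in(0,1]$. Dropping the index $\beta$, we obtain
$$\begin{aligned}\Psi(V'\cup\lambda V)-\Psi(V')&\ge\Pr\big(B(A)\subseteq\lambda V,\ B(A)\not\subseteq V'\big)-\beta\,|\lambda V\setminus V'|\\&\ge\lambda^{k+1}\big[\Psi(V)-\Psi(V\cap\lambda^{-1}V')\big]\ge0.\end{aligned}$$
So all the sets $V_\beta'\cup\lambda V_\beta$ attain the bound in (11). They are nested. As $\lambda$ varies, their $f$-mass moves continuously from $\Pr(f(Q)>\beta)$ to $\Pr(f(Q)\ge\beta)$.

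We can therefore select a countable chain $\mathcal V$ of nonempty sets of this form whose $f$-masses are dense in $(0,1)$. For $V\in\mathcal V$, put
$$e_V(p)=\inf\{p\cdot q:q\ge0,\ q\notin V\}.$$
By Appendix A, these functions extend to a consumer $e^\ast$. Her construction uses only $f$.

**Identifying the demand** The bundle $Q$ splits $\mathcal V$ into the sets that contain it and those that do not. Because the masses are dense, each particular split has probability zero. Let $e_+$ be the infimum of $e_V$ over the first class and $e_-$ the supremum over the second.

Splits with $e_-\ne e_+$ correspond to disjoint open intervals of utility levels, so there are countably many of them. Hence $e_-=e_+$ almost surely, and this function is $e^\ast(\cdot,u)$ for some $u$.

By definition, $p'\cdot Q\ge e_-(p')$ for all $p'$. By (12), $e_+(p)\ge1$ at the prices $p$ of $A$. Since $p\cdot Q\le1$, the consumer $e^\ast$ demands $Q$ at $A$.

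Thus every solution of (1) equals $(A,q_{e^\ast}(A))$. Every consumer is feasible in (1), so $L_{e^\ast}$ is the only zero of $I$. The function $|q-q_{e^\ast}(a)|$ is bounded and $L_{e^\ast}$-almost everywhere continuous. Its integral is therefore below $\varepsilon$ on a weak neighbourhood of $L_{e^\ast}$. Apply Theorem 1 to the complement of that neighbourhood. ∎
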